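# A Simple Proof of the Exponential Lower Bound on the Double Oracle Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Sandholm showed that the double oracle algorithm can need exponentially many iterations in a zero-sum partially-observable stochastic game (POSG), however ties are broken. We give a simpler proof. Two players name $k$-bit numbers $a$ and $b$, and the larger number wins $\gamma^{a+b}$, where $\gamma$ is slightly below $1$. A POSG computes this payoff while remembering only the round and which player is ahead. Every meta-game has a strict pure equilibrium, so the algorithm never meets a mixed policy and never has a choice to make. The proof thus also establishes the uniqueness of meta-Nash equilibria, which the original theorem asserts but the original game does not satisfy.

## 1 Introduction

The *double oracle algorithm* [McMahan et al., 2003] solves a large game through a growing sequence of small ones. Each iteration finds an equilibrium among the policies collected so far, and then collects each player's best response to it. The algorithm underlies policy-space response oracles [Lanctot et al., 2017], and it often needs few iterations.

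Its worst case is exponential. The main theorem of Zhang and Sandholm [2024, Theorem 3.2] concerns a zero-sum POSG with $O(k)$ states and a pure equilibrium. It asserts that all meta-Nash equilibria and best responses are unique, and that a random start needs $\Theta(2^k)$ iterations in expectation to reach constant accuracy. In their game the bigger number wins, with a bonus for winning by exactly one. The bonus slows the algorithm down, but paying it takes an automaton that follows carries to recognize consecutive binary numbers. The later analyses we know of [Dziwoki and Horčík, 2025; Li and Huang, 2026] use the same game.

We remove the bonus and discount the stake instead (Theorem 1). This simplifies both the game and its analysis. The POSG only has to compare two numbers, so the carry automaton and its verification disappear. One observation then solves the full game, every meta-game, and every best-response problem that arises. We keep two ideas of Zhang and Sandholm: a player who observes nothing writes a number in binary, and the largest number discovered grows by at most one per iteration.

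We also give a short proof of their companion bound for zero-sum tree-form games under adversarial tiebreaking [2024, Theorem 3.5], now with a constant Nash gap (Theorem 2). Table 1 lists both results. We do not treat the three other variants in their paper.

## 2 Preliminaries

We use the model of Zhang and Sandholm. A two-player zero-sum *POSG* has:

1. a finite set $S$ of states, some of them terminal, and a starting distribution;
2. a finite action set for each of the players P1 and P2;
3. for each nonterminal state and pair of actions, a distribution over next states, such that the transition graph is acyclic;
4. for each nonterminal state, an observation for each player; and
5. for each terminal state, a reward in $[-1,1]$ that P2 pays to P1.

The game is *fully observable* if the observation is the state. It is *tree-form* if its transitions form a tree, with the draw of the starting state as the root.

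A *pure policy* chooses an action as a function of the player's observations so far. A *mixed policy* is a distribution over pure ones. We write $V(\mu,\nu)$ for P1's expected reward when P1 plays $\mu$ and P2 plays $\nu$. The *Nash gap* of $(\mu,\nu)$ is the most that either player can gain by deviating. A *Nash equilibrium* is a pair with gap $0$.

### 2.1 The Double Oracle Algorithm

The algorithm takes a tolerance $\varepsilon\ge0$. It keeps a set $X$ of pure policies for P1 and a set $Y$ for P2, each initially holding one starting policy. An iteration has three steps.

1. Find a Nash equilibrium $(\mu,\nu)$ of the *meta-game* $X\times Y$, in which the players are restricted to their sets. This is the *meta-Nash equilibrium*.
2. Stop if the Nash gap of $(\mu,\nu)$ in the full game is at most $\varepsilon$.
3. Add to $X$ a pure best response to $\nu$, and add to $Y$ a pure best response to $\mu$.

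If both best responses are already present, the gap is $0$. Hence every iteration but the last adds a new policy.

## 3 Main Results

| | FO | TF | Nash support | initialization | meta-Nash | best responses | states | $\varepsilon$ |
|---|---|---|---|---|---|---|---|---|
| Theorem 1 | no | no | 1 | random | unique | unique | $2k+2$ | any constant $<2$ |
| Theorem 2 | yes | yes | 1 | adversarial | adversarial | adversarial | $O(k)$ | $<\max\{2/k,1/2\}$ |

*Table 1: The two lower bounds. Both games are zero-sum and force $\Omega(2^k)$ iterations. FO stands for fully observable and TF for tree-form.*

No Nash gap exceeds $2$, so the first theorem covers every nontrivial constant tolerance.

**Theorem 1.** *Fix $\varepsilon^*\in(0,2)$ and $k\ge1$. Some zero-sum POSG with $2k+2$ states, two actions per player, and a pure Nash equilibrium has the following properties.*

- *From any starting policies, each iteration of double oracle has exactly one meta-Nash equilibrium and exactly one best response for each player.*
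- *From independent, uniformly random pure starting policies, and for any $\varepsilon\le\varepsilon^*$, the expected number of iterations lies between $2^{k-3}$ and $2^{k+1}$.*

*Proof.* Let $n=2^k$ and $[n]=\{0,\dots,n-1\}$, and define $\gamma\in(0,1)$ by $\gamma^{2n}=\varepsilon^*/2$. In the *discounted bigger-number game*, P1 picks $a\in[n]$, P2 picks $b\in[n]$, and

$$
V(a,b)=\begin{cases}+\gamma^{a+b}&\text{if }a>b\quad(\text{P1 wins}),\\-\gamma^{a+b}&\text{if }a\le b\quad(\text{P2 wins}).\end{cases}\tag{1}
$$

The *stake* $\gamma^{a+b}$ strictly decreases in each number and always exceeds $\varepsilon^*/2$.

**Equilibria.** Take any nonempty $X,Y\subseteq[n]$. Start from the pair $(\max X,\max Y)$, and lower the winner's number to the smallest one in its set that still wins. Call the result $(a,b)$. Every deviation from it within $X\times Y$ is strictly worse:

- The loser can only move down, and then loses a larger stake.
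- The winner loses if it moves down, and wins a smaller stake if it moves up.

So $(a,b)$ is an equilibrium of $X\times Y$. It is the only one, because any equilibrium $(\mu,\nu)$ satisfies

$$
V(a,b)\le V(a,\nu)\le V(\mu,\nu)\le V(\mu,b)\le V(a,b),
$$

and equality at the two ends forces $\nu=b$ and $\mu=a$.

Thus the full game and every meta-game have a unique equilibrium, which is pure. The cases $[n]\times\{b\}$ and $\{a\}\times[n]$ show that best responses are also unique: P1 answers any $b$ with $\min\{b+1,n-1\}$, and P2 answers any $a$ with $a$.

**Iterations.** By these formulas, the largest number in $X\cup Y$ grows by at most one per iteration. While it is below $n-1$ the algorithm cannot stop, since the loser could switch to $n-1$ and win, gaining more than $\varepsilon^*$. With probability $1/4$ both starting numbers are below $n/2$, and then at least $n/2$ iterations are needed. So the expected number of iterations is at least $n/8$. No run has more than $2n$ iterations, because the players have $2n$ policies between them.

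**The POSG.** There are rounds $j=0,\dots,k-1$, and all states give the same observation. P2 is initially the *leader*. In round $j$, the players choose bits $a_j$ and $b_j$. If the bits differ, whoever chose $1$ becomes the leader. Play then continues with probability $\gamma^{2^j(a_j+b_j)}$, and otherwise ends in a draw with reward $0$. If play survives all $k$ rounds, the leader wins $1$ from the other player. The states are the start, the draw, and one state for each possible leader after each round, for a total of $2k+2$.

A pure policy is one bit per round, which we read as a number $a=\sum_j2^ja_j$ in $[n]$. Play survives with probability $\gamma^{a+b}$. The final leader is decided by the most significant bit in which $a$ and $b$ differ, and is P2 if there is none. So the expected reward is (1). ∎

*Remark.* The bound is also exponential in $k$ for a game whose whole description has $\operatorname{poly}(k)$ bits. The proof used only that the stake strictly decreases and exceeds $\varepsilon^*/2$. Fix a rational $\delta\in(0,1)$ with $(1-\delta)^2\ge\varepsilon^*/2$, and replace each factor $\gamma^{2^j}$ by the $O(k)$-bit rational $1-\delta2^j/n$. The stake becomes $w(a)w(b)$, where

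$$
w(a)=\prod_j\bigl(1-\delta2^ja_j/n\bigr)\ge1-\delta a/n>1-\delta .
$$

If $a<n-1$ has exactly $j$ trailing ones in binary, then $w(a+1)/w(a)=w(2^j)/w(2^j-1)$. This ratio is below $1$, by the displayed bound and $w(2^j)=1-\delta2^j/n$. So both properties of the stake still hold.

We turn to tree-form games. The mechanism here is Zhang and Sandholm's: P1 stays on a safe policy, and an indifferent P2 keeps producing new policies that P1 has to match. Making the safe option an explicit action lets P2 produce them in any order.

**Theorem 2.** *Fix $k\ge1$. Some zero-sum, fully-observable, tree-form game with $O(k)$ states and a pure Nash equilibrium has the following property. If $\varepsilon<\max\{2/k,1/2\}$, then for some choice of starting policies, meta-Nash equilibria, and best responses, double oracle runs for more than $2^k$ iterations.*

*Proof.* Let $n=2^k$ and $c\in[-1,1)$. Suppose that $y_1,\dots,y_n\in\{\pm1\}^m$ satisfy $\langle y_s,y_t\rangle\le cm$ whenever $s\ne t$. Chance picks one of $m$ states uniformly and reveals it. Each player then plays $+1$, plays $-1$, or passes. P1 receives $c$ if anyone passes, and the product of the two actions otherwise. This game has $10m$ states. If $p$ is the policy of always passing, then $(p,p)$ is an equilibrium.

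View each $y_t$ as a policy, and start from $(p,y_1)$. Inductively, iteration $t\le n$ begins with

$$
X=\{p,y_1,\dots,y_{t-1}\},\qquad Y=\{y_1,\dots,y_t\}.
$$

The pair $(p,y_t)$ is a meta-Nash equilibrium, because P2 is indifferent against $p$ and $V(y_s,y_t)\le c$ for $s<t$. P1's best response $y_t$ gains $1-c$. Every policy of P2 is a best response to $p$, and we choose $y_{t+1}$ if $t<n$. So none of the first $n$ iterations stops when $\varepsilon<1-c$.

Taking all the vectors in $\{\pm1\}^k$ and $c=1-2/k$ gives gap $2/k$. To get gap $1/2$, take $m=8k$ and $c=1/2$, and choose the vectors greedily, as in Gilbert [1952]. Hoeffding's inequality [1963] says that a sum of $m$ independent uniform signs exceeds $m/2$ with probability at most $e^{-m/8}$. Each chosen vector therefore excludes at most a fraction $e^{-k}<1/n$ of the cube, so $n$ vectors can be chosen. Use whichever of the two games has the larger gap. ∎

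The original statement asks for an equilibrium of support size $2$. Ours has smaller support, and duplicating the pass action gives one of support exactly $2$.

## 4 Discussion and Related Work

### 4.1 The Bigger-Number Game

In the game of Zhang and Sandholm, equal numbers draw. Otherwise the bigger number wins $2$ if the difference is one, and wins $1$ if it is more. Their POSG accordingly sorts $a-b$ into five classes. It does so by searching for a common prefix followed by $10^\ell$ in one number and $01^\ell$ in the other. The POSG of Theorem 1 needs only the test $a>b$.

Their lower bound on the number of iterations holds under any tiebreaking, but the meta-Nash equilibria of their game are not unique. Start from $(a,b)$ with $a+4\le b\le n-3$. The first iteration adds $b+1$ for P1 and $a+1$ for P2. The second has meta-Nash equilibrium $(b+1,a+1)$, and adds $a+2$ and $b+2$. The third meta-game is

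$$
\begin{array}{c|rrr}
 & a+1 & b & b+2\\\hline
a & -2&-1&-1\\
a+2& 2&-1&-1\\
b+1& 1& 2&-2
\end{array}
$$

The last column forms an equilibrium with the second row, and also with the uniform mixture of the first two rows. Up to exchanging the players, a random start has this form with probability $1-O(1/n)$. The uniqueness clause of their theorem therefore requires a different game, and Theorem 1 supplies one.

Their game does have two features that ours lacks, neither of which is part of the theorem. Its transitions are deterministic, and its distinct payoffs differ by a constant, whereas ours can differ by exponentially little.

Li and Huang [2026, Proposition 3.9] extend the counting argument on the original game to every meta-solver. Dziwoki and Horčík [2025] show that randomly perturbed best responses solve that game in $O(\log n)$ expected iterations.

### 4.2 Location Games and Cutting Planes

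The incentives in (1) are those of the classical location game [Hotelling, 1929; Downs, 1957]. With voters uniform on $[0,1]$, a candidate at $a$ has margin $\operatorname{sgn}(a-b)(1-a-b)$ over a candidate at $b$. To the left of the median, the bigger number wins a stake that decreases in both numbers. We use a product for the stake because a product is a survival probability, which costs the POSG no memory. Matrices whose submatrices all have saddle points were studied by Shapley [1964].

The packing in Theorem 2 resembles the standard exponential example for Kelley's cutting-plane method [Nesterov, 2004, Section 3.3.2]. There too, each oracle answer rules out only an exponentially small fraction of the candidates.

## 5 Conclusions and Future Research

Discounting the stake in a comparison of two numbers is enough to make double oracle take exponentially many iterations, with every step forced. The proof suggests two questions.

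- Is there an equally simple game for Theorem 1 with deterministic transitions?
- Our POSG hides only the identity of the leader. Can a similar argument give a constant-gap lower bound for fully-observable games without adversarial best responses, as Zhang and Sandholm ask?

## References

- A. Downs. *An Economic Theory of Democracy*. Harper, 1957.
- A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.
- E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- H. Hotelling. Stability in competition. *Economic Journal*, 39:41–57, 1929.
- M. Lanctot, V. Zambaldi, A. Gruslys, A. Lazaridou, K. Tuyls, J. Pérolat, D. Silver, and T. Graepel. A unified game-theoretic approach to multiagent reinforcement learning. In *NeurIPS*, 2017.
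- B. Li and L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
- H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. In *ICML*, pages 536–543, 2003.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, pages 1–28. Princeton University Press, 1964.
- B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *IJCAI*, pages 3032–3039, 2024. arXiv:2405.06797.
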